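# Convergence of the Structure-Preserving Doubling Algorithm for Nonsymmetric Riccati Equations with Sectorial Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo, Lin and Xu proved that the structure-preserving doubling algorithm converges when the coefficients of a nonsymmetric algebraic Riccati equation form a nonsingular M-matrix. We extend this theorem to m-sectorial coefficient operators with vertex 0 on a Hilbert space. An unbounded operator must also have a form domain that splits along the block structure. No sign pattern, invertibility, spectral gap, compactness or solvability is assumed. For every positive Cayley parameter the algorithm is well defined and converges strongly to a contractive solution that does not depend on the parameter. Dimension-free norm estimates are proved for bounded operators with closed range, and for coercive operators with subordinate coupling. The theorem fails for merely accretive matrices.

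**Keywords:** nonsymmetric algebraic Riccati equation, doubling transformation, sectorial operator, strong convergence, critical case.

**AMS(MOS) Subject Classifications:** 65F45, 65J15, 47A62, 47B44.

## 1 Introduction

We study the structure-preserving doubling algorithm (SDA) for the nonsymmetric algebraic Riccati equation (NARE) and its dual,

$$XCX-XD-AX+B=0, \tag{1.1}$$
$$YBY-YA-DY+C=0. \tag{1.2}$$

The coefficients are the blocks of

$$\mathcal K=\begin{pmatrix}D&-C\\-B&A\end{pmatrix},$$

which acts on the orthogonal sum $\mathbb U=\mathbb U_1\oplus\mathbb U_2$ of two complex Hilbert spaces. Matrix equations of this form come from transport theory (see [2]) and from Markov chains (see [3]).

Guo, Lin and Xu [1, Theorem 3.1] treated nonsingular M-matrices $\mathcal K$ with a sufficiently large Cayley parameter $\gamma$. They showed that the SDA is well defined and monotone, and expressed its errors through the powers $S^{2^k},T^{2^k}$ of two Cayley transforms. Quadratic convergence to the minimal nonnegative solutions follows.

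Later work covers irreducible singular M-matrices [4], the critical case with its linear rate $1/2$ [5], a two-parameter variant [6], regular singular M-matrices with a one-dimensional kernel [7, 8], and complex matrices dominated by an M-matrix [9]. General frameworks are given in [10, 11]. These theorems concern matrices. They obtain convergence from $\rho(S)\rho(T)<1$ or from conditions on a Jordan structure. For an operator with continuous spectrum at $0$ or at $\infty$, neither tool need be available. The undiscretized transport equation is an example, and its diagonal is unbounded, so no $\gamma$ is large enough for the monotonicity argument.

For operators even solvability is an issue. A contractive solution of (1.1) corresponds to an invariant maximal nonnegative subspace in a Krein space. Such subspaces were obtained by Langer [12] for definitizable self-adjoint operators and by Shkalikov [13] under a compactness condition. Pyatkov [14] obtained them under a sector condition, an interpolation condition and the absence of imaginary spectrum. These works do not treat the SDA. A related convergence theorem without a spectral gap is that of Blecher and Wang [15] on Newton's iteration for operator square roots.

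In this paper we assume only that $\mathcal K$ is m-sectorial with vertex 0 and that its form domain splits. These are conditions (A1) and (A2) below; the second is automatic for bounded $\mathcal K$. We prove the following.

- For every $\gamma>0$ the SDA is well defined and converges strongly to solutions of (1.1) and (1.2) that do not depend on $\gamma$ (Theorem 3.1). The theorem of [1] is recovered by a diagonal scaling (Corollary 3.1).
- If $\mathcal K$ is bounded with closed range, the error is $O(2^{-k})$ in norm. For a matrix with a kernel of any dimension, an explicit test decides between quadratic convergence and exact order $2^{-k}$ (Theorem 3.2).
- If $\mathcal K$ is coercive and $B$ is subordinate to the diagonal with exponent $\alpha\in(0,1]$, the error in $X$ is $O(2^{-\alpha k})$ in norm (Theorem 3.3).

Several ingredients are borrowed. They are Redheffer's star product [16], Weyl's idea of nested discs, and the usual contour estimates for the trapezoidal rule. We also use Simon's device of passing from symmetric to sectorial forms by Vitali's theorem (see the addendum to [17], and [18]). Our monotonicity argument for self-adjoint $\mathcal K$ is the counterpart of the classical one for the arithmetic–harmonic mean iteration; see [19, 20] for the links between that iteration, the sign iteration and doubling.

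Let $P_1,P_2$ be the projections onto $\mathbb U_1,\mathbb U_2$, and put
$$J=P_1-P_2,\qquad [u,v]=\langle Ju,v\rangle,\qquad [u]=[u,u].$$
The closed unit ball of operators $\mathbb U_1\to\mathbb U_2$ is $\mathbb B$, and $\Gamma(W)$ is the graph of $W$. We write $\preceq$ for the order of self-adjoint operators and $\le$ for the entrywise order. A Z-matrix is a real matrix with nonpositive off-diagonal entries.

Section 2 describes the doubling transformation and characterizes the contractive solutions. Section 3 contains the convergence theory. Section 4 gives examples.

## 2 Doubling transformation and some preliminary results

Throughout, $\mathcal K$ is the m-sectorial operator associated with a closed sectorial form $\mathfrak k$ on a dense domain $V\subset\mathbb U$ (see [21, Chapter VI]). Write $\mathfrak k=\mathfrak a+i\mathfrak b$ with $\mathfrak a,\mathfrak b$ symmetric. We assume:

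**(A1)** There is $\tau>0$ such that $|\mathfrak b[u]|\le\tau\,\mathfrak a[u]$ for all $u\in V$.

**(A2)** $JV\subset V$.

Condition (A2) says that $A,B,C,D$ exist as forms. For bounded $\mathcal K$ the only assumption is $|\operatorname{Im}\langle\mathcal Ku,u\rangle|\le\tau\operatorname{Re}\langle\mathcal Ku,u\rangle$.

By (A1),
$$|\mathfrak k[u,v]|\le(1+\tau)\,\mathfrak a[u]^{1/2}\mathfrak a[v]^{1/2}. \tag{2.1}$$
By (A2) and the closed graph theorem, $\mathfrak a[Ju]\le\mu^2(\mathfrak a[u]+\|u\|^2)$ for some $\mu\ge0$. Hence
$$|\mathfrak k[u,Ju]|\le\kappa\big(\mathfrak a[u]+\mathfrak a[u]^{1/2}\|u\|\big),\qquad \kappa=(1+\tau)\mu. \tag{2.2}$$
Put $\mathcal H=J\mathcal K$.

**Definition 2.1.** An operator $W\in\mathbb B$ is a *contractive solution* of (1.1) if

- $\mathcal H$ maps $\Gamma(W)\cap\operatorname{dom}\mathcal K$ into $\Gamma(W)$;
- the operator $R_W$ given by $\mathcal H(x,Wx)=(R_Wx,WR_Wx)$ is densely defined, and $R_W+\gamma I$ is bijective for all $\gamma>0$.

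The set of contractive solutions is denoted by $\mathcal S$.

For bounded $\mathcal K$ the first condition is exactly (1.1), with $R_W=D-CW$, and the second is automatic (Remark 2.1). Exchanging $\mathbb U_1$ and $\mathbb U_2$ replaces $J$ by $-J$, preserves our assumptions, and gives the corresponding notion for (1.2). We call this exchange *duality*.

Let $\Sigma=\{h\in\mathbb C:\operatorname{Re}h>\tau|\operatorname{Im}h|\}$. For $h\in\Sigma$ put $\sigma(h)=(\operatorname{Re}h-\tau|\operatorname{Im}h|)/|h|\in(0,1]$ and
$$Z(h)=2(I+h\mathcal K)^{-1}-I=\begin{pmatrix}E(h)&G(h)\\H(h)&F(h)\end{pmatrix}.$$
A *chain* with steps $h_1,\dots,h_N\in\Sigma$ is a sequence $u_0,\dots,u_N$ in $\mathbb U$ such that
$$w_j:=u_{j-1}+u_j\in\operatorname{dom}\mathcal K,\qquad u_{j-1}-u_j=h_j\mathcal Hw_j. \tag{2.3}$$
Pairing (2.3) with $Jw_j$ and with $w_j$ gives
$$d_j:=[u_{j-1}]-[u_j]=\operatorname{Re}(h_j\mathfrak k[w_j])\ge\sigma(h_j)|h_j|\,\mathfrak a[w_j]\ge0, \tag{2.4}$$
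$$\|u_{j-1}\|^2-\|u_j\|^2=\operatorname{Re}(h_j\mathfrak k[w_j,Jw_j]). \tag{2.5}$$

**Lemma 2.1.** *Fix $h_1,\dots,h_N\in\Sigma$. For every $(x,y)\in\mathbb U$ there is exactly one chain with $P_1u_0=x$ and $P_2u_N=y$. The map*
$$Z=\begin{pmatrix}E&G\\H&F\end{pmatrix}:(x,y)\mapsto(P_1u_N,P_2u_0)$$
*is a contraction, and it equals $Z(h_1)$ when $N=1$. With $\ell=\sum|h_j|$ and $c=\kappa/\min_j\sigma(h_j)$,*
$$\|G\|^2,\ \|H\|^2\le1-(2+2c+4c^2\ell)^{-1}. \tag{2.6}$$
*If the steps defining $Z$ are followed by those defining $Z'$, the resulting map is*
$$Z\star Z'=\begin{pmatrix}E'(I-GH')^{-1}E&G'+E'(I-GH')^{-1}GF'\\H+F(I-H'G)^{-1}H'E&F(I-H'G)^{-1}F'\end{pmatrix}. \tag{2.7}$$

*Proof.* We first estimate an arbitrary chain with data $(x,y)$. Summing (2.4) gives
$$\|x\|^2+\|y\|^2-\|P_1u_N\|^2-\|P_2u_0\|^2=\sum d_j\ge0,$$
which is the contraction property.

Now let $y=0$ and $\|x\|=1$. Put $m=\max_j\|u_j\|\ge1$ and
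$$\varepsilon=1-\|P_2u_0\|^2=\|u_N\|^2+\sum d_j.$$
By (2.2) and (2.4), the right side of (2.5) is at most $c(d_j+2m\sqrt{|h_j|d_j})$. Summation and the Cauchy–Schwarz inequality give
$$m^2\le(1+c)\varepsilon+2cm\sqrt{\ell\varepsilon}\le(1+c)\varepsilon+\tfrac12m^2+2c^2\ell\varepsilon.$$
Thus $1\le(2+2c+4c^2\ell)\varepsilon$, which is the bound for $H$. A reversed chain is a chain for $-J$, so duality gives the bound for $G$.

Existence and uniqueness follow by induction on $N$. For $N=1$, (2.3) is equivalent to $(I+h_1\mathcal K)w_1=2(x,y)$, where $w_1=(x,y)+(P_1u_1,P_2u_0)$. Two chains join at the vector $(p,q)$ exactly when
$$p=Ex+Gq,\qquad q=H'p+F'y.$$
This system has a unique solution because $\|G\|\|H'\|<1$. The output $(E'p+G'y,\ Hx+Fq)$ is then given by (2.7). ∎

The *doubling transformation* is $Z\mapsto Z\star Z$. For $Z$ as in Lemma 2.1 and $W\in\mathbb B$, define
$$\Phi_Z(W)=H+FW(I-GW)^{-1}E,\qquad \Phi_h=\Phi_{Z(h)}.$$
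For each $x$ there is exactly one chain with $P_1u_0=x$ and $u_N\in\Gamma(W)$. It has $P_1u_N=(I-GW)^{-1}Ex$ and $u_0=(x,\Phi_Z(W)x)$. Since $[u_0]\ge[u_N]\ge0$, the map $\Phi_Z$ takes $\mathbb B$ into $\mathbb B$. The same description shows that $\Phi_{Z\star Z'}=\Phi_Z\circ\Phi_{Z'}$.

**Lemma 2.2.** *The set $\Phi_Z(\mathbb B)$ is compact in the weak operator topology. It is symmetric about the point $H+F(I-G^*G)^{-1}G^*E$.*

*Proof.* Since $\|G\|<1$, the Möbius transformation
$$W\mapsto U=-G^*+(I-G^*G)^{1/2}W(I-GW)^{-1}(I-GG^*)^{1/2}$$
is a bijection of $\mathbb B$, whose inverse is obtained by replacing $G$ with $-G$ (see [22]). In terms of $U$,
$$\Phi_Z(W)=H+F(I-G^*G)^{-1}G^*E+F(I-G^*G)^{-1/2}U(I-GG^*)^{-1/2}E.$$
This is a weakly continuous affine function of $U$, and $\mathbb B$ is weakly compact and symmetric. ∎

**Lemma 2.3.** *Let $W\in\mathbb B$ and $S_h=(I-G(h)W)^{-1}E(h)$.*

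*(a) $\Phi_h\circ\Phi_{h'}=\Phi_{h'}\circ\Phi_h$ for all $h,h'\in\Sigma$.*

*(b) As $h\downarrow0$, we have $(I-G(h)W)^{-1}\to I$, $S_h\to I$ and $\Phi_h(W)\to W$ strongly.*

*(c) $W\in\mathcal S$ if and only if $\Phi_h(W)=W$ for all $h>0$. In that case $S_h=2(I+hR_W)^{-1}-I$, and the vectors $(S_h^jx,WS_h^jx)$, $j\ge0$, form a chain with constant step $h$.*

*Proof.* (a) Let $u_0,u_1,u_2$ be a chain with steps $h,h'$. Put $\theta=(h-h')/(h+h')$ and $\tilde u=u_1+\theta(u_0-u_2)$. Then
$$u_0+\tilde u=(1+\theta)w_1-\theta w_2,\qquad \tilde u+u_2=\theta w_1+(1-\theta)w_2.$$
Applying $\mathcal H$ and using $h'(1+\theta)=h(1-\theta)$, we get
$$h'\mathcal H(u_0+\tilde u)=u_0-\tilde u,\qquad h\mathcal H(\tilde u+u_2)=\tilde u-u_2.$$
So the same endpoints are joined by a chain with steps $h',h$.

(b) As $h\downarrow0$, $Z(h)\to I$ strongly. By (2.6), $\sup_{0<h\le1}\|G(h)\|<1$, so the inverses are uniformly bounded. The three limits follow.

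(c) Let $W\in\mathcal S$ and $x'=2(I+hR_W)^{-1}x-x$. Then $(x,Wx),(x',Wx')$ is a chain with step $h$. Hence $\Phi_h(W)x=Wx$ and $x'=S_hx$.

Conversely, let $\Phi_h(W)=W$ for all $h>0$. Then $u=(x,Wx)$ and $u'=(S_hx,WS_hx)$ form a chain. The vector $u+u'$ lies in $\Gamma(W)\cap\operatorname{dom}\mathcal K$ and tends to $2u$ as $h\downarrow0$. So this intersection is dense in $\Gamma(W)$.

Suppose that $u\in\operatorname{dom}\mathcal K$, and write $u-u'=(\xi,W\xi)$. By (2.3),
$$(I+h\mathcal K)(u-u')=2h\mathcal Ku+2(0,W\xi),$$
and therefore
$$\xi/h=2(I-G(h)W)^{-1}P_1(I+h\mathcal K)^{-1}\mathcal Ku.$$
By (b) this converges as $h\downarrow0$. Thus $\mathcal H(u+u')=(\xi,W\xi)/h$ has a limit in $\Gamma(W)$. Since $\mathcal H$ is closed, $\mathcal Hu\in\Gamma(W)$.

So $R_W$ exists and is densely defined. By (2.3), $(I+hR_W)(I+S_h)=2I$, so $I+hR_W$ is surjective. If $(I+hR_W)x=0$, then $0,(x,Wx)$ is a chain ending in $\Gamma(W)$, and uniqueness gives $x=0$. ∎

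**Remark 2.1.** Let $\mathcal K$ be bounded, and let $W\in\mathbb B$ satisfy (1.1). The first step in the proof of (c) gives $\Phi_h(W)=W$ for small $h>0$. Since $h\mapsto\Phi_h(W)$ is holomorphic on $\Sigma$, this holds for all $h>0$. Hence $W\in\mathcal S$.

The next theorem identifies limits as solutions without any information on the spectrum.

**Theorem 2.1.** *For every $h>0$ we have $\mathcal S=\bigcap_{N\ge1}\Phi_h^N(\mathbb B)$.*

*Proof.* The inclusion $\subset$ follows from Lemma 2.3(c).

For the converse, let $\psi$ map the unit disc conformally onto $\Sigma$ with $\psi(0)=h$. Let $W=\Phi_h^N(W_0)$ with $W_0\in\mathbb B$, let $\|x\|=1$, and put
$$f(\zeta_0,\dots,\zeta_N)=\big(\Phi_{\psi(\zeta_0)}\circ\dots\circ\Phi_{\psi(\zeta_N)}\big)(W_0)\,x.$$
This function is holomorphic on the polydisc, and $\|f\|\le1$. By Parseval's identity, the squared norms of its Taylor coefficients sum to at most 1.

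By Lemma 2.3(a), $f$ is symmetric in its variables. So for $n\ge1$ the $N+1$ monomials $\zeta_0^n,\dots,\zeta_N^n$ have the same coefficient $c_n$. Consequently $\sum_{n\ge1}\|c_n\|^2\le1/(N+1)$. Since $f(\zeta,0,\dots,0)-f(0)=\sum_{n\ge1}c_n\zeta^n$, we obtain
$$\|\Phi_{\psi(\zeta)}(W)-\Phi_h(W)\|\le\frac{|\zeta|}{\sqrt{(1-|\zeta|^2)(N+1)}}.$$
If $W$ lies in every $\Phi_h^N(\mathbb B)$, it follows that $\Phi_{h'}(W)$ does not depend on $h'\in\Sigma$. By Lemma 2.3(b) its value is $W$. Hence $W\in\mathcal S$ by Lemma 2.3(c). ∎

We also need two known results.

**Lemma 2.4.** *Let $\mathcal O\subset\mathbb C$ be open and connected.*

*(a) [21, Theorem VII-4.2] Let $\mathfrak k_z$, $z\in\mathcal O$, be closed sectorial forms with a common dense domain and nonnegative real parts. Suppose that $\mathfrak k_z[u]$ is holomorphic in $z$ for each $u$. Then, for the associated operators $\mathcal K_z$ and $\gamma>0$, the function $(\gamma I+\mathcal K_z)^{-1}$ is holomorphic in the operator norm.*

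*(b) (Vitali; see [23]) Let a uniformly bounded sequence of holomorphic functions $\mathcal O\to\mathbb U$ converge on a set with an accumulation point in $\mathcal O$. Then it converges everywhere on $\mathcal O$ to a holomorphic function.*

## 3 SDA Algorithm for Solving Sectorial NARE

Fix $\gamma>0$, and write $Z_k=\begin{pmatrix}E_k&G_k\\H_k&F_k\end{pmatrix}$. Repeated doubling of $Z(1/\gamma)$ is the following iteration.

**Algorithm SDA.**
$$\begin{aligned}
Z_0&=2\gamma(\gamma I+\mathcal K)^{-1}-I,\\
E_{k+1}&=E_k(I-G_kH_k)^{-1}E_k,\\
H_{k+1}&=H_k+F_k(I-H_kG_k)^{-1}H_kE_k,\\
G_{k+1}&=G_k+E_k(I-G_kH_k)^{-1}G_kF_k,\\
F_{k+1}&=F_k(I-H_kG_k)^{-1}F_k.
\end{aligned}$$

**Remark 3.1.** This is the algorithm of [1] with the signs of both $E_0$ and $F_0$ reversed. No other iterate is affected.

**Theorem 3.1.** *Assume (A1) and (A2), and let $\gamma>0$ be arbitrary.*

*(i) Algorithm SDA is well defined, $\|Z_k\|\le1$, and*
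$$\|(I-G_kH_k)^{-1}\|,\ \|(I-H_kG_k)^{-1}\|\le2+2\kappa+4\kappa^2\,2^k/\gamma.$$

*(ii) The sequences $Z_k$ and $Z_k^*$ converge strongly.*

*(iii) The limits $X=\lim H_k$ and $Y=\lim G_k$ are contractive solutions of (1.1) and (1.2), and they do not depend on $\gamma$. If $\mathcal K$ is self-adjoint, then $X$ is the centre of symmetry of $\mathcal S$.*

*(iv) Let $R=R_X$, and let $\Lambda$ be its dual counterpart for $Y$. Put $S=2\gamma(\gamma I+R)^{-1}-I$ and $T=2\gamma(\gamma I+\Lambda)^{-1}-I$. Then*
$$E_k=(I-G_kX)S^{2^k},\qquad X-H_k=F_kXS^{2^k}, \tag{3.1}$$
$$F_k=(I-H_kY)T^{2^k},\qquad Y-G_k=E_kYT^{2^k}. \tag{3.2}$$

*(v) Suppose that $\mathcal K$ is coercive, that is, $\mathfrak a[u]\ge\delta\|u\|^2$ on $V$ for some $\delta>0$. Then $X$ and $Y$ are the only contractive solutions, and $E_k,F_k\to0$ strongly.*

*Proof.* Put $h=1/\gamma$. By duality, the assertions on $Y$ follow from those on $X$.

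(i) By (2.7), $Z_k$ is the map of Lemma 2.1 for $2^k$ steps equal to $h$. Now apply (2.6) and the Neumann series.

(ii) Let $\Delta_k=\operatorname{diag}(E_k,F_k)$ and $\Omega_k=Z_k-\Delta_k$. Then $\|\Omega_k\|<1$, and the four recurrences combine into
$$Z_{k+1}=\Omega_k+\Delta_k(I-\Omega_k)^{-1}\Delta_k. \tag{3.3}$$

First let $\mathcal K$ be self-adjoint. By (3.3), every $Z_k$ is self-adjoint. Also $\Delta_{k+1}\succeq0$, because it is the block diagonal part of $\Delta_k(I-\Omega_k)^{-1}\Delta_k\succeq0$. Since $Z_k\preceq I$, we have
$$0\preceq\Delta_k\preceq I-\Omega_k\qquad(k\ge1).$$
Thus $U=(I-\Omega_k)^{-1/2}\Delta_k(I-\Omega_k)^{-1/2}$ satisfies $0\preceq U\preceq I$, and so $U^2\preceq U$. This says that $\Delta_k(I-\Omega_k)^{-1}\Delta_k\preceq\Delta_k$. By (3.3),
$$Z_1\succeq Z_2\succeq\dots\succeq-I,$$
and a bounded monotone sequence converges strongly.

In the general case, consider the forms
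$$\mathfrak k_z=\mathfrak a+z\mathfrak b,\qquad z\in\mathcal O=\{z:|\operatorname{Re}z|<1/\tau\},$$
with domain $V$. They satisfy
$$(1-\tau|\operatorname{Re}z|)\,\mathfrak a[u]\le\operatorname{Re}\mathfrak k_z[u]\le2\mathfrak a[u],\qquad|\operatorname{Im}\mathfrak k_z[u]|\le\tau|\operatorname{Im}z|\,\mathfrak a[u].$$
So each $\mathfrak k_z$ is closed and satisfies (A1) and (A2), with constants depending on $z$.

By (i), the corresponding iterates $Z_{k,z}$ exist, and $\|Z_{k,z}\|\le1$ for all $k$ and $z$. They are holomorphic in $z$ by Lemma 2.4(a) and (3.3). For real $z$ the operator $\mathcal K_z$ is self-adjoint, so they converge strongly. By Lemma 2.4(b), for every $u$ the vectors $Z_{k,z}u$ converge on all of $\mathcal O$ to a holomorphic function. Finally, $Z_{k,i}=Z_k$, and $Z_{k,-i}=Z_k^*$ by (3.3).

(iii) The sets $\mathcal B_k=\Phi_{Z_k}(\mathbb B)=\Phi_h^{2^k}(\mathbb B)$ decrease. They are strongly closed by Lemma 2.2, and their intersection is $\mathcal S$ by Theorem 2.1. Since $H_k=\Phi_{Z_k}(0)\in\mathcal B_k$, we get $X\in\mathcal S$.

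Let $\mathcal K$ be self-adjoint. Then $G_k^*=H_k$, so Lemma 2.2 says that $\mathcal B_k$ is symmetric about $H_{k+1}$. For $W\in\mathcal S$ we therefore have $2H_{k+1}-W\in\mathcal B_k$ for all $k$, and hence $2X-W\in\mathcal S$. A nonempty bounded set has at most one centre of symmetry, since two different centres would make it invariant under a nonzero translation. As $\mathcal S$ does not involve $\gamma$, neither does $X$.

In general, let $X_z$ and $X'_z$ be the limits obtained from $\mathfrak k_z$ with two values of $\gamma$. For each $x$, the function $(X_z-X'_z)x$ is holomorphic on $\mathcal O$ and vanishes for real $z$. Hence it vanishes at $z=i$.

(iv) Apply the definition of $Z_k$ to the chain $u_j=(S^jx,XS^jx)$, $0\le j\le2^k$. This gives $S^{2^k}=E_k+G_kXS^{2^k}$ and $X=H_k+F_kXS^{2^k}$.

(v) Let $W\in\mathcal S$, and take the chain $u_j=(S_h^jx,WS_h^jx)$ of Lemma 2.3(c). Since $[u_j]\ge0$, (2.4) gives $\sum_j\|w_j\|^2<\infty$. Hence $S_h^j\to0$ pointwise on the dense subspace $\operatorname{ran}(I+S_h)=\operatorname{dom}R_W$. The identities (3.1) hold with $W,S_h$ in place of $X,S$. So $H_k\to W$ and $E_k\to0$ on that subspace, and by boundedness everywhere. Thus $W=X$. ∎

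The M-matrix theorem of [1] is a special case, and it extends to infinite matrices.

**Corollary 3.1.** *Suppose that one of the following holds:*

*(a) $\mathbb U_1,\mathbb U_2$ are $\ell^2$ spaces, and $\mathcal K$ is a bounded Z-matrix satisfying (A1);*

*(b) $\mathcal K$ is a finite M-matrix that is nonsingular or irreducible.*

*Then, for every $\gamma>0$, the SDA is well defined and $H_k,G_k$ converge strongly to the minimal bounded nonnegative solutions $X,Y$. The identities (3.1) and (3.2) hold. If $\gamma\ge\sup_i\mathcal K_{ii}$, then in addition*
$$Z_k\ge0,\quad(I-G_kH_k)^{-1}\ge0,\quad(I-H_kG_k)^{-1}\ge0,$$
$$H_k\le H_{k+1}\le X,\qquad G_k\le G_{k+1}\le Y.$$

*Proof.* (a) The contractions $e^{-t\mathcal K}$ are nonnegative, so $(\gamma I+\mathcal K)^{-1}\ge0$. For $\gamma\ge\sup_i\mathcal K_{ii}$ we get $Z_0=(\gamma I-\mathcal K)(\gamma I+\mathcal K)^{-1}\ge0$. The displayed inequalities follow by induction, using Neumann series. In particular $X\ge0$.

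Let $W\ge0$ be any bounded solution. Then $R_W=D-CW$ is a Z-matrix. As $X$ does not depend on $\gamma$, we may take $\gamma>\max(\|\mathcal K\|,\|R_W\|)$. Then
$$S_W:=2\gamma(\gamma I+R_W)^{-1}-I=\sum_{j\ge1}\Big(\frac{\gamma I-R_W}{2\gamma}\Big)^j\ge0.$$
The vectors $(S_W^jx,WS_W^jx)$ form a chain, so $W-H_k=F_kWS_W^{2^k}\ge0$. Thus $X\le W$.

(b) We use the standard diagonal scaling (see [24]). If $\mathcal K$ is nonsingular, choose $p,q>0$ with $\mathcal Kp>0$ and $\mathcal K^Tq>0$. Otherwise choose $p,q>0$ with $\mathcal Kp=\mathcal K^Tq=0$. Put
$$\Theta=\operatorname{diag}\big(\sqrt{q_i/p_i}\big),\qquad\widetilde{\mathcal K}=\Theta\mathcal K\Theta^{-1},\qquad v=\Theta p=\Theta^{-1}q.$$
In the first case the symmetric Z-matrix $\widetilde{\mathcal K}+\widetilde{\mathcal K}^T$ maps $v$ to a positive vector, so it is positive definite. In the second case it is positive semidefinite with kernel spanned by $v$, and $(\widetilde{\mathcal K}-\widetilde{\mathcal K}^T)v=0$. In both cases $\widetilde{\mathcal K}$ satisfies (A1). The scaling carries iterates to iterates and solutions to solutions, and it preserves $\le$. So (a) applies. ∎

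**Remark 3.2.** Reducible singular M-matrices are covered only when they satisfy (A1) after a positive diagonal scaling. So the results of [7, 8] are not all contained in Corollary 3.1.

We turn to rates of convergence. Let $\mathcal K$ be bounded. By (2.1),
$$\mathcal N:=\ker\mathcal K=\ker\mathcal K^*=\{u:\mathfrak a[u]=0\},$$
and $\|\mathcal Ku\|^2\le(1+\tau)^2\|\mathcal K\|\,\mathfrak a[u]$. Hence, if $\mathcal K$ has closed range, there is $\delta>0$ with
$$\mathfrak a[u]\ge\delta\|u\|^2\qquad(u\in\mathcal N^\perp). \tag{3.4}$$
Let $J_0$ be the compression of $J$ to $\mathcal N$.

**Theorem 3.2.** *Let $\mathcal K$ be bounded and satisfy (A1) and (3.4).*

*(i) $\|X-H_k\|\le c\,2^{-k}$, where $c$ depends only on $\|\mathcal K\|/\gamma$ and $\delta/\gamma$.*

*(ii) If $\mathcal N=\{0\}$ or $J_0$ is invertible, then $\limsup_k\|X-H_k\|^{1/2^k}<1$.*

*(iii) If $\ker J_0\ne\{0\}$, then $\liminf_k2^k\|X-H_k\|>0$.*

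*The same statements hold for $Y-G_k$. For a matrix satisfying (A1), exactly one of (ii) and (iii) applies.*

*Proof.* Replacing $\mathcal K$ by $\mathcal K/\gamma$, we may take $\gamma=1$. All steps below equal 1. The case $\mathcal K=0$ is trivial, so let $\nu=\|\mathcal K\|>0$. In Steps 1–3, the constants $c,c_1>0$ depend only on $\nu$ and $\delta$.

*Step 1: a resolvent bound.* Let $K_r$ be the restriction of $\mathcal K$ to $\mathcal N^\perp$, so that $\|K_r^{-1}\|\le1/\delta$. Let $M$ be the compression of $J$ to $\mathcal N^\perp$, and put $L=K_rM$. For real $t\ne0$ we have $itI-L=K_r(itK_r^{-1}-M)$ and
$$|\operatorname{Im}\langle(itK_r^{-1}-M)g,g\rangle|=|t|\operatorname{Re}\langle K_r^{-1}g,g\rangle\ge|t|\,\delta\nu^{-2}\|g\|^2.$$
Hence $\|(itI-L)^{-1}\|\le\nu^2/(\delta^2|t|)$. With $\eta=\delta^2/(2\nu^2)$, Neumann series give, for $z\neq0$,
$$\|(zI-L)^{-1}\|\le c/|z|\quad\text{if }\ |\operatorname{Re}z|\le\eta|\operatorname{Im}z|\ \text{ or }\ |z|\ge2\nu. \tag{3.5}$$

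*Step 2: an interior estimate.* We claim that every chain with $N\ge4$ steps satisfies
$$\|\mathcal Ku_j\|\le\frac cN\|u_0-u_N\|\qquad(N/4\le j\le3N/4). \tag{3.6}$$
The vectors $g_l=\mathcal Ku_l\in\mathcal N^\perp$ satisfy
$$(I+L)g_l=(I-L)g_{l-1},\qquad\sum_{l=1}^N(g_{l-1}+g_l)=J(u_0-u_N).$$
Put $q_l(z)=(1-z)^l(1+z)^{N-l}$. The first relation gives $q_l(L)g_j=q_j(L)g_l$. The second then gives $p(L)g_j=q_j(L)J(u_0-u_N)$, where
$$p(z)=\sum_{l=1}^N\big(q_{l-1}(z)+q_l(z)\big)=\frac{(1+z)^N-(1-z)^N}{z}.$$
The zeros of $p$ are purely imaginary and have modulus at least $\pi/N$. So $p(L)$ is invertible, and $g_j=f_j(L)J(u_0-u_N)$ with
$$f_j(z)=\frac{q_j(z)}{p(z)}=\frac{z\,r(z)^j}{1-r(z)^N},\qquad r(z)=\frac{1-z}{1+z}.$$

We compute $f_j(L)$ by Cauchy's formula on the boundary of
$$\{|z|<1/N\}\cup\{|z|<2\nu+1,\ |\operatorname{Re}z|>\eta|\operatorname{Im}z|\}.$$
This set contains the spectrum of $L$, its closure contains no pole of $f_j$, and (3.5) holds on its boundary.

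On $|z|=1/N$ we have $r^N=e^{-\zeta}$ with $\zeta=2N\operatorname{artanh}z$ and $1\le|\zeta|\le3$. So $|f_j|\le c/N$ there. On the rest of the boundary in the right half-plane,
$$|r|^2=1-\frac{4\operatorname{Re}z}{|1+z|^2}\le e^{-2c_1|z|},$$
and so $|f_j(z)|\le c|z|e^{-c_1N|z|/4}$. The same bound holds in the left half-plane, because $f_j(-z)=f_{N-j}(z)$. Integration gives $\|f_j(L)\|\le c/N$, which proves (3.6).

*Step 3: proof of (i).* Let $H^{(N)}$ be the block $H$ for $N\ge4$ steps. Let $u$ and $\tilde u$ be the chains with data $(x,0)$ and with $N+1$ and $N$ steps, respectively. Let $v_0,\dots,v_N$ be the chain for $\mathcal K^*$ and $-J$ with $P_2v_0=y$ and $P_1v_N=0$.

For any chain $u'$ of $\mathcal K$ and $J$, the number $[u'_l,v_l]$ does not depend on $l$. Indeed, twice the difference of consecutive values is
$$[u'_{l-1}-u'_l,\ v_{l-1}+v_l]+[u'_{l-1}+u'_l,\ v_{l-1}-v_l],$$
and the two terms cancel by (2.3).

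Since $\tilde u_N,u_{N+1}\in\mathbb U_1$ and $v_N\in\mathbb U_2$, we get $[\tilde u_l,v_l]=[u_{l+1},v_l]=0$ for all $l$. Hence, with $j=\lfloor N/2\rfloor$,
$$\langle(H^{(N)}-H^{(N+1)})x,y\rangle=[u_0-\tilde u_0,v_0]=[u_j-u_{j+1},v_j]=\langle\mathcal K(u_j+u_{j+1}),v_j\rangle.$$
The component of $v_j$ in $\mathcal N^\perp$ has norm at most $\|\mathcal K^*v_j\|/\delta$. The contraction property gives $\|u_0-u_{N+1}\|\le2\|x\|$ and $\|v_0-v_N\|\le2\|y\|$. Applying (3.6) to $u$ and to $v$, we obtain
$$\|H^{(N+1)}-H^{(N)}\|\le c/N^2.$$
Summation over $N\ge2^k$ proves (i) for $k\ge2$. For $k\le1$, use $\|X-H_k\|\le2$.

*Step 4: proof of (ii).* Since $J^{-1}=J$, the block $M$ is the inverse of the Schur complement of $J_0$ in $J$. So $L$ is invertible, and by (3.5) its spectrum avoids the imaginary axis. In Step 2 we can then use a fixed contour that avoids this axis. This replaces $c/N$ in (3.6) by $O(\vartheta^N)$ with $\vartheta<1$. The argument of Step 3 now gives (ii).

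*Step 5: proof of (iii).* Let $0\ne v=(v_1,v_2)\in\ker J_0$. Then $\|v_1\|=\|v_2\|$, and $Jv\in\mathcal N^\perp$, so $Jv=\mathcal Kv'$ for some $v'=(v_1',v_2')$. With $N=2^k$, the vectors $u_j=v'+2(N-j)v$ form a chain. Therefore
$$2N(v_2-H_kv_1)=H_kv'_1+F_kv'_2-v'_2. \tag{3.7}$$
The right side is bounded, so $Xv_1=v_2$.

The vector $Z_k^*(0,v_2)=(H_k^*v_2,F_k^*v_2)$ has norm at most $\|v_1\|$, and its inner product with $(v_1,0)$ tends to $\|v_1\|^2$. So it converges to $(v_1,0)$. Pairing (3.7) with $v_2$ gives
$$2^{k+1}\langle(X-H_k)v_1,v_2\rangle\longrightarrow[v',v]=\langle v',\mathcal Kv'\rangle.$$
The limit has real part $\mathfrak a[v']>0$, because $v'\notin\mathcal N$. ∎

**Remark 3.3.** For a scaled irreducible singular M-matrix, $J_0$ is a positive multiple of the drift $q^TJp$. So Theorem 3.2 extends the distinction between the noncritical and critical cases in [4, 5] to all matrices satisfying (A1).

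The last estimate allows $\mathcal K$ to be unbounded.

**Theorem 3.3.** *Assume (A1), (A2), and $\mathfrak a[u]\ge\delta\|u\|^2$ on $V$ with $\delta>0$. Put $\|u\|_s^2=\mathfrak a[u]+s\|u\|^2$. Suppose that, for some $\alpha\in(0,1]$ and $\beta\ge0$,*
$$|\mathfrak k[x,y]|\le\beta s^{-\alpha}\|x\|_s\|y\|_s\qquad(s>0,\ x\in V\cap\mathbb U_1,\ y\in V\cap\mathbb U_2). \tag{3.8}$$
*Then $\|X-H_k\|\le c\,2^{-\alpha k}$, where $c$ depends only on $\alpha,\beta,\gamma,\delta,\tau,\mu$. If $B$ is bounded, (3.8) holds with $\alpha=1$ and $\beta=\|B\|$.*

*Proof.* The last assertion follows from $\|u\|\le s^{-1/2}\|u\|_s$.

By (2.2) and coercivity, $|\mathfrak k[u,Ju]|\le c\,\mathfrak a[u]$. For $x\in\operatorname{dom}R$ and $\lambda\in\mathbb C$, put $\xi=(\lambda I-R)x$, $u=(x,Xx)$ and $f=(\xi,X\xi)$. Then $f=(\lambda I-\mathcal H)u$, so
$$\mathfrak a[u]=(\operatorname{Re}\lambda)[u]-\operatorname{Re}[f,u],\qquad\lambda\|u\|^2=\langle f,u\rangle+\mathfrak k[u,Ju]. \tag{3.9}$$
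Let $\operatorname{Re}\lambda\le0$. Since $[u]\ge0$, we get $\mathfrak a[u]\le\|f\|\|u\|$, and then $(1+|\lambda|)\|u\|\le c\|f\|$. The operator $R$ is closed, and $-1$ is in its resolvent set. By connectedness, the closed left half-plane is in the resolvent set, with
$$\|(\lambda I-R)^{-1}\|\le c/(1+|\lambda|).$$
Neumann series extend this bound to the complement of a region $\mathcal D=\{|\lambda|>s_0,\ |\arg\lambda|<\varphi\}$, where $s_0>0$ and $\varphi<\pi/2$ depend only on $c$.

Let $\lambda\in\partial\mathcal D$ and $s=|\lambda|$. By (3.9), $\|u\|_s\le cs^{-1/2}\|\xi\|$. By (A2) and coercivity, the same bound holds for $x=P_1u$.

Let $A$ be the m-sectorial operator associated with the restriction of $\mathfrak k$ to $V\cap\mathbb U_2$, and put $e=Xx-(\lambda I+A)^{-1}X\xi$. Testing $f=(\lambda I-\mathcal H)u$ with $y\in V\cap\mathbb U_2$ gives
$$\lambda\langle e,y\rangle+\mathfrak k[e,y]=-\mathfrak k[x,y].$$
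Take $y=e$ and real parts. By (3.8), $\cos\varphi\,\|e\|_s\le\beta s^{-\alpha}\|x\|_s$. Therefore
$$\|X(\lambda I-R)^{-1}-(\lambda I+A)^{-1}X\|\le c|\lambda|^{-1-\alpha}\qquad(\lambda\in\partial\mathcal D). \tag{3.10}$$

Put $r(\lambda)=(\gamma-\lambda)/(\gamma+\lambda)$. For $\varepsilon>0$, Cauchy's formula gives
$$XS^N(I+\varepsilon R)^{-1}=\frac1{2\pi i}\int_{\partial\mathcal D}\frac{r(\lambda)^N}{1+\varepsilon\lambda}\Big(X(\lambda I-R)^{-1}-(\lambda I+A)^{-1}X\Big)\,d\lambda.$$
The subtracted term contributes nothing, since its integrand is holomorphic in $\mathcal D$ and is $O(|\lambda|^{-2})$.

On $\partial\mathcal D$ we have $|1+\varepsilon\lambda|\ge1$ and $|r(\lambda)|\le e^{-c_1/|\lambda|}$ with $c_1>0$. Using (3.10) and letting $\varepsilon\downarrow0$, we obtain
$$\|XS^N\|\le ce^{-c_1N/s_0}+c\int_0^\infty e^{-c_1N/s}s^{-1-\alpha}\,ds\le cN^{-\alpha}.$$
The result follows from (3.1) and $\|F_k\|\le1$. ∎

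## 4 Examples

The examples are worked analytically. The first three show the limits of the theorems, and the fourth is an application.

**Example 4.1.** *The sector in (A1) cannot be widened to the closed half-plane.* Let
$$\mathcal K=i\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\gamma=1.$$
Then $\mathcal K+\mathcal K^*=0$, and (1.1) has the contractive solution $\sqrt3-2$. Direct computation gives
$$E_0=F_0=\frac{-2-4i}5,\qquad G_0=H_0=\frac{-2+i}5,\qquad Z_1=\overline{Z_0}.$$
Hence $H_k=(-2+(-1)^ki)/5$, which does not converge.

**Example 4.2.** *The growth $2^k$ in Theorem 3.1(i) occurs.* Let $A=B=C=D=1$ and $t=2^k/\gamma$. By induction, $E_k=F_k=1/(1+2t)$ and $G_k=H_k=2t/(1+2t)$. So
$$(1-G_kH_k)^{-1}=\frac{(1+2t)^2}{1+4t}>t.$$

**Example 4.3.** *Norm convergence can fail, and the exponent in Theorem 3.3 is sharp.* On $\ell^2\oplus\ell^2$, first take the bounded operator
$$\mathcal K=\bigoplus_{j\ge1}\frac1j\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$
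Here $X=(2-\sqrt3)I$. For fixed $k$, the $j$th diagonal entry of $H_k$ tends to 0 as $j\to\infty$. So $\|X-H_k\|\ge2-\sqrt3$ for all $k$, although $H_k\to X$ strongly.

Next, for $0<\alpha\le1$, take
$$\mathcal K=\bigoplus_{j\ge1}\begin{pmatrix}j&-b_j\\-b_j&j\end{pmatrix},\qquad b_j=\tfrac12j^{1-\alpha}.$$
The hypotheses of Theorem 3.3 hold, because $j^{1-\alpha}s^\alpha\le j+s$. In the $j$th block,
$$R_j=\Lambda_j=\sqrt{j^2-b_j^2}\ge\frac j2,\qquad X_j=Y_j=\frac{b_j}{j+R_j}\in\Big[\frac{j^{-\alpha}}4,\frac12\Big].$$
Apply (3.1) and (3.2) in the block $j=N=2^k>2\gamma$. This gives
$$\|X-H_k\|\ge\frac18N^{-\alpha}\Big(\frac{N-2\gamma}{N+2\gamma}\Big)^{2N},$$
and the last factor tends to $e^{-8\gamma}$.

**Example 4.4.** *Isotropic transport.* Let $\mathbb U=L^2((-1,1),|t|\,dt)$, split according to the sign of $t$. Let $V=L^2((-1,1),dt)$ and
$$\mathfrak k[u,v]=\int u\bar v\,dt-\frac\omega2\int u\,dt\int\bar v\,dt,\qquad0\le\omega\le1.$$
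This form is symmetric and nonnegative, and (A2) holds. It is closed for $\omega<1$, because $\mathfrak a[u]\ge(1-\omega)\int|u|^2dt$. For $\omega=1$, let $m$ be the mean of $u$. Then $\mathfrak a[u]=\int|u-m|^2dt$ and $|m|\le\|u\|+\mathfrak a[u]^{1/2}$, so the form is again closed. Although $\mathcal K$ is unbounded, Theorem 3.1 applies for every $\gamma>0$, including the conservative case $\omega=1$.

Now let $\omega<1$. For $x\in V\cap\mathbb U_1$ or $x\in V\cap\mathbb U_2$, the Cauchy–Schwarz inequality gives
$$\Big|\int x\,dt\Big|^2\le\|x\|_s^2\int_0^1\frac{dt}{1-\omega+st}=\frac{\|x\|_s^2}s\log\Big(1+\frac s{1-\omega}\Big).$$
So (3.8) holds for every $\alpha\in(0,1)$, and $\|X-H_k\|\le c\,2^{-\alpha k}$.

Restricting $\mathfrak k$ to a finite-dimensional $J$-invariant subspace of $V$ preserves all the constants in Theorem 3.3. Thus, for a fixed $\gamma$, the SDA for every such Galerkin discretization converges to the discrete solution with the same bound, whatever the mesh.

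## References

[1] X.-X. Guo, W.-W. Lin and S.-F. Xu, *A structure-preserving doubling algorithm for nonsymmetric algebraic Riccati equation*, Numer. Math., 103 (2006), 393–412.

[2] J. Juang and W.-W. Lin, *Nonsymmetric algebraic Riccati equations and Hamiltonian-like matrices*, SIAM J. Matrix Anal. Appl., 20 (1999), 228–243.

[3] C.-H. Guo, *Nonsymmetric algebraic Riccati equations and Wiener–Hopf factorization for M-matrices*, SIAM J. Matrix Anal. Appl., 23 (2001), 225–242.

[4] C.-H. Guo, B. Iannazzo and B. Meini, *On the doubling algorithm for a (shifted) nonsymmetric algebraic Riccati equation*, SIAM J. Matrix Anal. Appl., 29 (2007), 1083–1100.

[5] C.-Y. Chiang, E. K.-W. Chu, C.-H. Guo, T.-M. Huang, W.-W. Lin and S.-F. Xu, *Convergence analysis of the doubling algorithm for several nonlinear matrix equations in the critical case*, SIAM J. Matrix Anal. Appl., 31 (2009), 227–247.

[6] W.-G. Wang, W.-C. Wang and R.-C. Li, *Alternating-directional doubling algorithm for M-matrix algebraic Riccati equations*, SIAM J. Matrix Anal. Appl., 33 (2012), 170–194.

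[7] C.-H. Guo, *On algebraic Riccati equations associated with M-matrices*, Linear Algebra Appl., 439 (2013), 2800–2814.

[8] C.-H. Guo and D. Lu, *On algebraic Riccati equations associated with regular singular M-matrices*, Linear Algebra Appl., 493 (2016), 108–119.

[9] C. Liu and J. Xue, *Complex nonsymmetric algebraic Riccati equations arising in Markov modulated fluid flows*, SIAM J. Matrix Anal. Appl., 33 (2012), 569–596.

[10] T.-M. Huang, R.-C. Li and W.-W. Lin, *Structure-Preserving Doubling Algorithms for Nonlinear Matrix Equations*, SIAM, Philadelphia, 2018.

[11] C. Liu, T. Li, J. Xue, R.-C. Li and W.-W. Lin, *A unifying framework for doubling algorithms*, arXiv:2602.07250, 2026.

[12] H. Langer, *Invariante Teilräume definisierbarer J-selbstadjungierter Operatoren*, Ann. Acad. Sci. Fenn. Ser. A I, 475 (1971).

[13] A. A. Shkalikov, *Dissipative operators in the Krein space. Invariant subspaces and properties of restrictions*, Funct. Anal. Appl., 41 (2007), 154–167.

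[14] S. G. Pyatkov, *On the existence of maximal semidefinite invariant subspaces for J-dissipative operators*, Sb. Math., 203 (2012), 234–256.

[15] D. P. Blecher and Z. Wang, *Roots in operator and Banach algebras*, arXiv:1510.00306.

[16] R. M. Redheffer, *On a certain linear fractional transformation*, J. Math. and Phys., 39 (1960), 269–286.

[17] T. Kato, *Trotter's product formula for an arbitrary pair of self-adjoint contraction semigroups*, in Topics in Functional Analysis, Academic Press, New York, 1978, 185–195.

[18] H. Vogt and J. Voigt, *Increasing sequences of sectorial forms*, arXiv:1812.03774.

[19] B. Iannazzo, *The geometric mean of two matrices from a computational viewpoint*, arXiv:1201.0101.

[20] F. Poloni, *Iterative and doubling algorithms for Riccati-type matrix equations: a comparative introduction*, arXiv:2005.08903.

[21] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, Berlin, 1976.

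[22] L. A. Harris, *Bounded symmetric homogeneous domains in infinite dimensional spaces*, in Lecture Notes in Math. 364, Springer, Berlin, 1974, 13–40.

[23] W. Arendt and N. Nikolski, *Vector-valued holomorphic functions revisited*, Math. Z., 234 (2000), 777–805.

[24] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.
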